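# On the Relay Memory Needed for Cooperation over the Degraded Cognitive Interference Channel with an Orthogonal Relay Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi and Hashemgeloogerdi found the capacity region of the degraded cognitive interference channel with partially cooperating destinations (CIC-PC). Their scheme lets the relay store arbitrarily long blocks. We ask how many bits a relay must store to come within $\delta$ of a boundary point, when the strategy and the blocklength are otherwise free. We treat degraded channels whose relay link is orthogonal and whose first hop has strictly positive transition probabilities. If a point maximizes some $\lambda R_1+R_2$ and the "more capable" inequality holds at a distribution achieving it, the answer is $\Theta(\log(1/\delta))$. If the sum rate equals the capacity of the first hop and the point lies outside an explicit compress-and-forward bound, the answer is $\Theta(\delta^{-2}\log(1/\delta))$. At these points no strategy improves on the memory of block decode-and-forward by more than a constant factor. We give a binary-input channel whose upper boundary consists of one piece of each kind.

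## I. Introduction

The cognitive interference channel [1] models two links that share a medium, where the cognitive source knows the message of the primary source. Chu and Su [2] let the cognitive destination also serve as a relay for the primary destination. Kazemi and Hashemgeloogerdi [3] call this network the CIC-PC. They showed that superposition coding with decode-and-forward achieves its capacity region in the degraded case (see also [4]).

Those rates cannot be improved, but their cost might be. A relay that decodes blocks at distance $\delta$ from its decoding limit, with error probability about $\delta$, stores on the order of $\delta^{-2}\log(1/\delta)$ symbols. The relay is not obliged to decode before it forwards, however. It could use sliding windows, lists or soft information, and leave the remaining errors to an outer code. In this paper, we bound what all such strategies can save.

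We consider degraded channels with an orthogonal relay link and a strictly positive first hop. To each point of the capacity region we attach a single-letter *margin* $s(\delta)$. We prove that $O(s(\delta)^{-2}\log(1/\delta))$ bits always suffice. Our main result is that $\Omega(s(\delta)^{-2}\log(1/s(\delta)))$ bits are necessary when the margin tends to zero and the point lies outside a compress-and-forward bound. Together with a second, simpler converse, these results give the two exact orders in the abstract. The inequality behind the "more capable" regime of [3] holds in the first case and fails in the second. The large memory requirement needs no matching of link capacities, and it can hold along a whole segment of the boundary.

The capacity theorems for related cooperative channels [5]–[8] do not restrict the relay. Relays that process blocks of fixed length were studied in [9], mainly for long line networks. Relay buffers for packet erasure lines were studied in [10], [11], and the effect of finite blocklength on relaying in [12], [13]. We know of no earlier determination of the memory that an arbitrary relay needs for the channels considered here, even for two binary symmetric channels in tandem.

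The converse builds on three known ideas. Compress-and-forward is optimal for a relay that does not know the codebook [14], [15]. The output of a good code is nearly memoryless [16]. Extrinsic information can be integrated over the noise level, as in the area theorem [17], [18]. Our relay does know the codebook, and we show that it cannot exploit this knowledge at small margin unless its memory is large.

Section II defines the model. Section III proves the main lower bound. Section IV gives the coding scheme, the exact orders and two examples.

## II. Notations and Definitions

### A. Notations

All alphabets are finite, logarithms are natural, and $h(\cdot)$ is the binary entropy function. We write $Y^i=(Y_1,\dots,Y_i)$, and $Y_{\setminus i}$ for a vector with its $i$th entry removed. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They, and the constants in $O,\Omega,\Theta$, depend only on the channel and the rate pair under study.

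### B. Definitions

**Definition 1.** The cognitive source, the primary source and the relay send $X_1$, $X_2$ and $X_r$. Destination 1, which is the relay, observes $Y$. Destination 2 observes $(Z,S)$. Throughout the paper the channel is memoryless with transition law
$$p(y|x_1,x_2)\,p(z|y)\,p(s|x_r),\tag{1}$$
where every $p(y|x_1,x_2)$ is positive and the relay link $p(s|x_r)$ has capacity $C_r>0$. The output $Z$ may be constant.

Such a channel is degraded in the sense of [3, Definition 4].

**Definition 2.** The messages $W_1,W_2$ are independent and uniform. The codeword $X_1^n$ is a function of $(W_1,W_2)$, and $X_2^n$ is a function of $W_2$. Destination $k$ decodes $W_k$. A code has *relay memory $B$* if
$$M_i=g_i(M_{i-1},Y_i),\qquad X_{r,i}=\varphi_i(M_{i-1}),$$
where $M_0$ is constant and each state $M_i$ takes at most $2^B$ values. A rate pair is *achievable with memory $B$* if such codes attain it with average error probability tending to zero as $n\to\infty$. A negative rate is read as zero.

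The maps $g_i,\varphi_i$ are arbitrary and may depend on the codebooks. Only the relaying function is charged for memory. The decoder of $W_1$ may use all of $Y^n$.

**Definition 3.** For a distribution $p=p(u,x_1,x_2)$, let
$$a(p)=I(X_1;Y|U,X_2),\quad b(p)=I(U,X_2;Y),\quad c(p)=I(U,X_2;Z).$$
For $e\ge0$, let $\mathcal C(e)$ be the set of real pairs $R=(R_1,R_2)$ such that, for some $p$,
$$R_1\le a(p),\qquad R_2\le\min\{b(p),\,c(p)+e\}.$$

For the channel (1), the capacity region of [3, Theorem 3] and [4, Theorem 1] reduces to $\mathcal C=\mathcal C(C_r)$. This also follows from Lemma 3 and Theorem 2 below. By the support lemma [19], the set of triples $(a,b,c)$ is compact. Placing a time-sharing variable in $U$ shows that every convex combination of triples is dominated by a triple. Hence $\{(R,e):R\in\mathcal C(e)\}$ is closed and convex.

**Definition 4.** Fix a nonnegative pair $R\in\mathcal C$. Let $B_R(\delta)$ be the least memory with which $(R_1-\delta,R_2-\delta)$ is achievable. The *margin* at $R$ is
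$$s(\delta)=\max\{b(p)-(R_2-\delta):\ a(p)\ge R_1-\delta,\ c(p)+C_r\ge R_2-\delta\}.$$

The margin measures how far the relay's decoding limit can exceed the primary rate. It is concave and satisfies $s(\delta)\ge\delta$, so $s(2\delta)\le2s(\delta)$. By compactness, $s(\delta)\to s(0)$ as $\delta\to0$.

**Definition 5.** Fix a factorization $(X_1,X_2)\to X\to Y$ of the first hop in which $p(y|x)$ has positive entries and linearly independent rows. Let
$$\mu=\min_{x,x',y}\frac{p(y|x)}{p(y|x')},\qquad e_0=\max\{I(X;V|Z,T):\ I(Y;V|Z,T)\le C_r\},$$
where the maximum is over laws $p(t)p(x|t)p(y|x)p(z|y)p(v|y,t)$.

If the first hop has linearly independent rows, we take $X=(X_1,X_2)$. Otherwise we can take $\mathcal X=\mathcal Y$ and $p(y|x)=\nu+(1-\nu|\mathcal Y|)\mathbf 1\{y=x\}$, with $0<\nu<\min p(y|x_1,x_2)$. The maximum defining $e_0$ is attained, by the support lemma.

The number $e_0$ is the most information about $X$ that compress-and-forward [5] can add to $Z$. We call $\mathcal C(e_0)$ the *compress-and-forward bound*. Since $p(x|y,t)\ge\mu\,p(x|t)$, the backward channel from $Y$ to $X$ ignores its input with probability $\mu$. Convexity of mutual information in the channel gives $I(X;V|Z,T)\le(1-\mu)I(Y;V|Z,T)$. Thus
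$$e_0\le(1-\mu)C_r<C_r.\tag{2}$$

## III. New Lower Bound on the Relay Memory

In this section, we prove a lower bound that holds for every relaying strategy.

**Theorem 1.** *For the channel (1), let $R\in\mathcal C\setminus\mathcal C(e_0)$ be a nonnegative pair with $s(0)=0$. Then, for all sufficiently small $\delta>0$,*
$$B_R(\delta)\ge\kappa\,\frac{\log(1/s(\delta))}{s(\delta)^2}.$$

We will cut a code into windows whose length is a constant multiple of the memory. The first two lemmas concern one window.

An *$(m,\eta)$-block* is a tuple $(W,X^m,Y^m,Z^m,J)$ of the following form. The pair $(W,X^m)$ has an arbitrary law. The pair $(Y^m,Z^m)$ is the output of the memoryless channel $p(y|x)p(z|y)$ on input $X^m$. Finally, $J$ is produced from $Y^m$ alone by a channel of capacity at most $m(C_r+\eta)$.

**Lemma 1.** *For every $\gamma>0$ there is an $\eta>0$ such that, for all $m$, every $(m,\eta)$-block with $\sum_iI(Y_i;Y_{\setminus i})\le\eta m$ satisfies*
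$$I(W;J|Z^m)\le m(e_0+\gamma).$$

*Proof.* Let $V_i=(J,Y^{i-1},Z_{\setminus i})$. Then
$$\begin{aligned}
I(W;J|Z^m)&\le I(X^m;J|Z^m)\\
&=I(X^m;Y^m|Z^m)-I(X^m;Y^m|Z^m,J)\\
&\le\sum_i\big[I(X_i;Y_i|Z_i)-I(X_i;Y_i|Z_i,V_i)\big]\\
&\le\sum_iI(X_i;V_i|Z_i),
\end{aligned}\tag{3}$$
where the equality holds because $J$ is produced from $Y^m$, and the next step uses memorylessness and the chain rule. Also,
$$\sum_iI(Y_i;V_i|Z_i)=I(Y^m;J|Z^m)+\sum_iI(Y_i;Y^{i-1},Z_{\setminus i}|Z_i)\le m(C_r+2\eta),\tag{4}$$
because $I(Y^m;J|Z^m)\le I(Y^m;J)$ and the $i$th term of the last sum is at most $I(Y_i;Y_{\setminus i})$.

We next show that $X_i\to Y_i\to V_i$ is nearly Markov. Here $o(1)$ tends to zero with $\eta$, uniformly over $m$ and over blocks.

The law of $Y_i$ given $Y_{\setminus i}$ is the image under $p(y|x)$ of the law of $X_i$ given $Y_{\setminus i}$. The rows of $p(y|x)$ are linearly independent, so
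$$\|P_{X_i|Y_{\setminus i}}-P_{X_i}\|_1\le K\|P_{Y_i|Y_{\setminus i}}-P_{Y_i}\|_1 .$$
Pinsker's inequality and uniform continuity of entropy now give $\frac1m\sum_iI(X_i;Y_{\setminus i})=o(1)$. The chains $X_i\to Y^m\to V_i$ and $Y_{\setminus i}\to X_i\to Y_i$ give
$$I(X_i;V_i|Y_i)\le I(X_i;Y_{\setminus i}|Y_i)\le I(X_i;Y_{\setminus i}).$$

Let $T$ be an independent uniform index, and let $P$ be the law of $(T,X_T,Y_T,Z_T,V_T)$. Define $\tilde P=P(t,y,z,v)P(x|y,t)$. Since $Z_i\to Y_i\to(X_i,V_i)$ is Markov, $\tilde P$ factors as in Definition 5, and
$$D(P\|\tilde P)=I(X;V|Y,T)=o(1).$$
The two laws have the same $(T,Y,Z,V)$ marginal and the same $(T,X,Z)$ marginal. By Pinsker's inequality, their conditional laws of $X$ given $(T,Z,V)$ are at average distance $o(1)$. Their values of $I(X;V|Z,T)$ therefore differ by $o(1)$.

By (4), $I(Y;V|Z,T)\le C_r+2\eta$ under $\tilde P$. Replacing $V$ by a constant for a fraction $2\eta/(C_r+2\eta)$ of the time restores the constraint in Definition 5. Hence $I(X;V|Z,T)\le e_0(1+2\eta/C_r)$ under $\tilde P$. With (3), this proves the lemma. ∎

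The next lemma shows that a block which beats compress-and-forward, and loses almost no information about $W$, has an output that is far from memoryless.

**Lemma 2.** *Let $\gamma,\eta$ be as in Lemma 1. There is a $\theta_0>0$ with the following property. Suppose that $1/m\le\theta\le\theta_0$ and that an $(m,\eta)$-block satisfies*
$$I(W;Y^m|Z^m)\ge m(e_0+2\gamma),\qquad I(W;Y^m|Z^m,J)\le\theta m.\tag{5}$$
*Let $Q=\prod_iQ_i$, where $Q_i$ is the output law of $p(y|x)$ under some input law $\pi_i$. Then*
$$D(P_{Y^m}\|Q)\ge\eta\sqrt{\tfrac12\mu\,m\log(1/\theta)}.$$

*Proof.* For $\tau\ge0$, replace each $X_i$, independently with probability $1-e^{-\tau}$, by a fresh sample from $\pi_i$. Generate $(Y^m,Z^m,J)$ from the new input through the same channels. The result is again an $(m,\eta)$-block. Let $P_\tau$ be the joint law of $W$, the *original* input, and the new $(Y^m,Z^m,J)$. We consider
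$$0\le\tau\le\tau_0=\sqrt{\frac{\mu\log(1/\theta)}{2m}}.$$
Since $1/m\le\theta$, we have $\tau_0\to0$ as $\theta\to0$. We first show that (5) nearly survives the perturbation.

*The first condition.* Couple the old and new outputs so that they agree at every position that was not replaced. We have
$$I(W;Y^m|Z^m)=H(Y^m)-H(Y^m|W)-H(Z^m)+H(Z^m|W).$$
By Fano's inequality in each coordinate, each of the four entropies changes by at most $m[h(\tau_0)+\tau_0\log(|\mathcal Y||\mathcal Z|)]$. For small $\theta_0$, it follows that
$$I_\tau(W;Y^m|Z^m)\ge m(e_0+\tfrac53\gamma).\tag{6}$$

*The second condition.* The likelihood ratio is
$$\rho=\frac{dP_\tau}{dP_0}=\prod_i\Big[e^{-\tau}+(1-e^{-\tau})\frac{Q_i(Y_i)}{p(Y_i|X_i)}\Big].$$
Under $P_0$ and given $X^m$, the factors are independent, with mean 1 and variance at most $\tau^2/\mu$. Hence
$$E_0\rho^2\le e^{m\tau^2/\mu}\le\theta^{-1/2},\qquad D(P_\tau\|P_0)\le\log E_0\rho^2\le\tfrac12\log(1/\theta).\tag{7}$$
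Define
$$\imath=\log\frac{P_0(W|Y^m)}{P_0(W|Z^m,J)}.$$
The ratio $P_0(w|y^m)/P_0(w)$ lies in $[\mu^m,\mu^{-m}]$. So does $P_0(w|z^m,j)/P_0(w)$, which is an average of such ratios. Thus $|\imath|\le2m\log(1/\mu)$.

Moreover, $E_0\imath\le\theta m$ and $E_0\imath^-\le E_0e^{-\imath}=1$. Therefore $E_0\imath^+\le2\theta m$ and $E_0(\imath^+)^2\le4\theta m^2\log(1/\mu)$. We obtain
$$\begin{aligned}
I_\tau(W;Y^m|Z^m,J)&\le E_\tau\log\frac{P_\tau(W|Y^m)}{P_0(W|Z^m,J)}\\
&\le E_0[\rho\,\imath^+]+D(P_\tau\|P_0)\\
&\le m\Big[2\theta^{1/4}\sqrt{\log(1/\mu)}+\tfrac12\theta\log(1/\theta)\Big].
\end{aligned}\tag{8}$$
The first step uses $W\to Y^m\to(Z^m,J)$ and nonnegativity of divergence. The second uses the chain rule for divergence. The third uses Cauchy–Schwarz, (7) and $1\le\theta m$.

For small $\theta_0$, the right side of (8) is at most $m\gamma/3$. Subtracting it from (6) gives $I_\tau(W;J|Z^m)>m(e_0+\gamma)$. Lemma 1 then yields
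$$\sum_iI_\tau(Y_i;Y_{\setminus i})>\eta m\qquad\text{for all }\tau\in[0,\tau_0].\tag{9}$$

*Integration over $\tau$.* Let $q_\tau$ be the law of $Y^m$ under $P_\tau$. It is strictly positive. Let $q_\tau^{(i)}$ be the product of its $Y_{\setminus i}$ marginal with $Q_i$. Then $\frac{d}{d\tau}q_\tau=\sum_i(q_\tau^{(i)}-q_\tau)$, and
$$-\frac d{d\tau}D(q_\tau\|Q)\ge\sum_i\big[D(q_\tau\|Q)-D(q_\tau^{(i)}\|Q)\big]\ge\sum_iI_\tau(Y_i;Y_{\setminus i}).$$
The first inequality follows from convexity of $D(\cdot\|Q)$. The second holds because the $i$th bracket is the average divergence from $Q_i$ of the law of $Y_i$ given $Y_{\setminus i}$. Integrating and using (9) gives $D(q_0\|Q)\ge\eta m\tau_0$. ∎

The last lemma is the usual converse for degraded channels, with the auxiliary variable of [3, Appendix]. We keep one term that is normally discarded.

**Lemma 3.** *Consider codes achieving $(R_1-\delta,R_2-\delta)$, and let $\Delta=D(P_{Y^n}\|\prod_iP_{Y_i})$. For all large $n$,*
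$$I(W_2;Y^n)\ge I(W_2;Z^n,S^n)\ge n(R_2-2\delta),\tag{10}$$
*and there is a $p$ such that*
$$\begin{gathered}
a(p)\ge R_1-2\delta,\qquad nb(p)\ge I(W_2;Y^n)+\Delta,\\
nc(p)\ge\sum_iI(W_2,Y^{i-1};Z_i)\ge I(W_2;Z^n).
\end{gathered}\tag{11}$$
*Moreover, $c(p)+C_r\ge R_2-2\delta$ and $\Delta\le2ns(\delta)$.*

*Proof.* Data processing and Fano's inequality give (10). Let $U_i=(W_2,Y^{i-1})$, which determines $X_{2,i}$. Let $p$ be the law of $((T,U_T),X_{1,T},X_{2,T})$ for a uniform index $T$. Then (11) follows from Fano's inequality for $W_1$ and the relations
$$I(W_1;Y^n|W_2)=\sum_iI(X_{1,i};Y_i|U_i),\qquad \sum_iI(U_i;Y_i)=I(W_2;Y^n)+\Delta,$$
together with $I(W_2,Z^{i-1};Z_i)\le I(U_i;Z_i)$.

Since $I(W_2;S^n|Z^n)\le nC_r$, we get $c(p)+C_r\ge R_2-2\delta$. So $p$ is feasible in the definition of $s(2\delta)$, and
$$\Delta/n\le b(p)-(R_2-2\delta)\le s(2\delta)\le2s(\delta).\qquad∎$$

*Proof of Theorem 1.* By closedness, there is a $\gamma>0$ with
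$$(R_1-\gamma,R_2-\gamma)\notin\mathcal C(e_0+4\gamma).\tag{12}$$
Take $\eta$ and $\theta_0$ from Lemmas 1 and 2. Let $2\delta\le\gamma$, write $s=s(\delta)$, and suppose that $(R_1-\delta,R_2-\delta)$ is achievable with memory $B$. Set
$$m=\max\{\lceil B/\eta\rceil,\lceil1/s\rceil\}.$$

Take $n$ large, padding the code so that $m$ divides $n$. A subscript $[j]$ denotes the $j$th window of $m$ channel uses, and $[<j]$ denotes all earlier windows. Put $J_j=(S_{[j]},M_{jm})$ and $O_j=(Z_{[j]},J_j)$. Let $Q_{[j]}$ be the product of the marginals $P_{Y_i}$ over window $j$. Define
$$\begin{aligned}
d_j&=E\,D(P_{Y_{[j]}|Y_{[<j]}}\|Q_{[j]}),\\
\ell_j&=I(W_2;Y_{[j]}|O_j,Y_{[<j]}),\\
k_j&=I(W_2;Y_{[j]}|Z_{[j]},Y_{[<j]}).
\end{aligned}$$
By the chain rule and Lemma 3,
$$\sum_jd_j=\Delta\le2sn.\tag{13}$$

We next bound the losses $\ell_j$. We have
$$\begin{aligned}
I(W_2;Z^n,S^n)&\le\sum_jI(W_2;O_j|O^{j-1})\\
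&\le\sum_j\big[I(Y_{[<j]};O_j|O^{j-1})+I(W_2;O_j|Y_{[<j]})\big]\\
&\le\sum_j\big[I(Y_{[<j]};Y_{[j]})+I(W_2;Y_{[j]}|Y_{[<j]})-\ell_j\big]\\
&\le\Delta+I(W_2;Y^n)-\sum_j\ell_j .
\end{aligned}$$
The second step holds because, given $Y_{[<j]}$, the sequence $O^{j-1}$ is independent of $(W_2,Y_{[j]},O_j)$. The third uses this fact again, together with the chains
$$W_2\to(Y_{[<j]},Y_{[j]})\to O_j,\qquad Y_{[<j]}\to(O^{j-1},Y_{[j]})\to O_j.$$
The latter chain holds because $O^{j-1}$ contains the relay's state at the start of window $j$. The last step uses $I(Y_{[<j]};Y_{[j]})\le d_j$. Fano's inequality gives $I(W_2;Y^n)-I(W_2;Z^n,S^n)=o(n)$. Hence, for large $n$,
$$\sum_j\ell_j\le3sn.\tag{14}$$

For the $k_j$, the chain rule and (11) give
$$\sum_jI(W_2;Z_{[j]}|Y_{[<j]})\le\sum_iI(W_2,Y^{i-1};Z_i)\le nc(p).$$
By degradedness, $\sum_jk_j\ge I(W_2;Y^n)-nc(p)$. With (10) and (11), this places $(R_1-2\delta,R_2-2\delta)$ in $\mathcal C(\frac1n\sum_jk_j)$. By (12),
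$$\sum_jk_j\ge n(e_0+4\gamma).\tag{15}$$

Now choose $j$ uniformly and draw a value of $Y_{[<j]}$. Conditioned on these choices, $(W_2,X_{[j]},Y_{[j]},Z_{[j]},J_j)$ is an $(m,\eta)$-block. Indeed, the initial state is fixed, and the channel from $Y_{[j]}$ to $J_j$ has capacity at most $mC_r+B\le m(C_r+\eta)$.

Let $\beta=\gamma/\log|\mathcal Y|$ and $\theta=3s/\beta$. The first quantity in (5) never exceeds $m\log|\mathcal Y|$. So (15) shows that the first condition in (5) holds with probability at least $2\beta$. By (14) and Markov's inequality, the second fails with probability at most $\beta$. For small $\delta$ we also have $1/m\le s\le\theta\le\theta_0$, because $s(0)=0$.

Lemma 2 therefore applies with probability at least $\beta$, and (13) gives
$$2sm\ge\beta\eta\sqrt{\tfrac12\mu\,m\log\frac{\beta}{3s}}.$$
Thus $m\ge\kappa s^{-2}\log(1/s)$. For small $\delta$ this exceeds $\lceil1/s\rceil$, so $m=\lceil B/\eta\rceil$, and the theorem follows. ∎

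## IV. Memory Results for the Degraded CIC-PC

In this section, we find the order of $B_R(\delta)$ at two kinds of boundary points. One coding scheme serves for both.

**Theorem 2.** *For the channel (1), every nonnegative $R\in\mathcal C$ and all sufficiently small $\delta>0$,*
$$B_R(\delta)\le K\,\frac{\log(1/\delta)}{s(\delta)^2}.$$

*Proof.* The relay decodes a short inner code, and the destinations decode a long outer code. If $R_2=0$, no relaying is needed, so assume $\delta<R_2$. Put $s=s(\delta)$ and $r=R_2-\delta/2$. A distribution attaining $s(\delta/2)$ has
$$a\ge R_1-\delta/2,\qquad b\ge r+s/2,\qquad c+C_r\ge r.$$

*Inner code.* Let $p^*$ achieve the capacity of the relay link. Draw a codebook $\mathcal A$ of $N=\lceil e^{m(r+s/4)}\rceil$ triples $(u^m(l),x_2^m(l),x_r^m(l))$, with letters i.i.d. from $p(u,x_2)p^*(x_r)$. Let $L$ be a uniform index. The primary source sends $x_2^m(L)$, and the cognitive input is drawn from $\prod_ip(x_{1,i}|u_i(L),x_{2,i}(L))$.

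The relay looks for the unique $\hat L$ whose information density with $Y^m$ exceeds $m(b-s/8)$, and sets $\hat L=1$ if there is no such unique index. It sends $x_r^m(\hat L)$ in the next block. We group the resulting output $S^m$ with the present block.

All single-letter information densities in this proof are bounded by a constant of the channel, and $s$ is bounded as well. Hoeffding's inequality and the union bound give
$$\Pr\{\hat L\ne L\}\le e^{-\kappa ms^2}+Ne^{-m(b-s/8)}\le3e^{-\kappa ms^2}.\tag{16}$$

*Information at destination 2.* We use a soft-covering estimate in the manner of [20]. Let $\tilde S^m$ be the link output on input $x_r^m(L)$, coupled to equal $S^m$ when $\hat L=L$. Let $\jmath$ be the information density between the $L$th triple and $(Z^m,\tilde S^m)$. It is a sum of $m$ i.i.d. terms of mean $c+C_r$. Put $\jmath'=\jmath-m(c+C_r-r)\le\jmath$. Then
$$\begin{aligned}
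I(L;Z^m,\tilde S^m|\mathcal A)&\ge-E\log(N^{-1}+e^{-\jmath})\\
&\ge mr-E\log(1+e^{\jmath'}/N)\\
&\ge mr-e^{-ms/8}-Kme^{-\kappa ms^2}.
\end{aligned}\tag{17}$$
The first step is Jensen's inequality over the other $N-1$ triples. The last splits according to whether $\jmath'\le m(r+s/8)$ and uses Hoeffding's inequality.

Choose $m=\lceil Ks^{-2}\log(1/\delta)\rceil$, with $K$ so large that $e^{-\kappa ms^2}$ and $e^{-ms/8}$ are at most $\delta^2$. By (16), replacing $\tilde S^m$ with $S^m$ in (17) costs at most
$$H(\tilde S^m|S^m)\le h(3\delta^2)+3\delta^2m\log|\mathcal S|.$$
For small $\delta$, we conclude that
$$I(X_1^m;Y^m|L,\mathcal A)=ma,\qquad I(L;Z^m,S^m|\mathcal A)\ge m(r-\delta/4).\tag{18}$$

*Outer code.* For a fixed codebook, successive blocks form a memoryless degraded channel with inputs $(L,X_1^m)$ and outputs $Y^m$ and $(Z^m,S^m)$. Use superposition coding [19, Chapter 5], with sequences of indices $L$ as cloud centers. This achieves all rates per block below $I(X_1^m;Y^m|L)$ and $I(L;Z^m,S^m)$. The cloud center depends only on $W_2$, so the primary source can form its input.

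Time sharing over the finitely many codebooks achieves the averages in (18). The relay only needs its last $2m$ received symbols, which take $O(m)$ bits. ∎

**Remark 1.** A relay that uses only its last $D$ received symbols has memory $O(D)$, and the relay above is of this form. All bounds in this paper therefore also hold for the least such window length $D$.

### A. More Capable Points

**Definition 6.** A nonnegative pair $R\in\mathcal C$ is a *more capable point* if it maximizes $\lambda R_1+R_2$ over $\mathcal C$ for some $\lambda\ge0$, and $s(0)>0$.

For such a maximizer, $s(0)>0$ holds exactly when some $p$ achieving $R$ has $b(p)>c(p)+C_r$. With $X_r\sim p^*$ independent of the other inputs, this reads
$$I(U,X_2;Y|X_r)>I(U,X_2,X_r;Z,S).$$
This is the inequality of [3, Definition 5]. There it is imposed on all input distributions, although constant inputs always violate it. We require it at one distribution only.

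**Theorem 3.** *At every more capable point of the channel (1),*
$$B_R(\delta)=\Theta(\log(1/\delta)).$$

*Proof.* Theorem 2 gives the upper bound, since $s(\delta)\ge s(0)>0$. The lower bound is proved in the Appendix. ∎

### B. Points of Maximum Sum Rate

Let $C_1=\max I(X_1,X_2;Y)$. Every pair in $\mathcal C$ has $R_1+R_2\le C_1$. Let $\mathcal F$ be the set of nonnegative pairs in $\mathcal C$ with $R_1+R_2=C_1$.

**Theorem 4.** *For the channel (1), every $R\in\mathcal F\setminus\mathcal C(e_0)$ satisfies*
$$B_R(\delta)=\Theta\big(\delta^{-2}\log(1/\delta)\big).$$
*If $\mathcal F$ is nonempty and does not contain $(0,C_1)$, this applies to the point of $\mathcal F$ with the largest $R_2$ and to all points of $\mathcal F$ sufficiently near it.*

*Proof.* Since $a(p)+b(p)\le C_1$, we have $\delta\le s(\delta)\le2\delta$ on $\mathcal F$. Theorems 1 and 2 give the first claim.

Let $R^*$ be the point of $\mathcal F$ with the largest $R_2$, and suppose that $R^*\in\mathcal C(e_0)$. Taking $U=X_1$ shows that $(0,C_1)\in\mathcal C(C_1)$. By convexity,
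$$(1-t)R^*+t(0,C_1)\in\mathcal C\big((1-t)e_0+tC_1\big).$$
By (2), this point belongs to $\mathcal F$ for small $t>0$. Its second coordinate exceeds $R_2^*$, a contradiction. Since $\mathcal C(e_0)$ is closed, points near $R^*$ also lie outside it. ∎

### C. Examples

**Example 1 (both orders on one boundary).** Let the inputs be binary, and let
$$Y=(X_1\oplus X_2,\ X_2)\oplus N,\qquad Z=Y\oplus N'.$$
Here $N$ and $N'$ are independent pairs of i.i.d. Bernoulli variables, with parameters $\alpha$ and $\alpha'$ in $(0,\frac12)$. Put
$$C=\log2-h(\alpha),\qquad g=h(\alpha+\alpha'-2\alpha\alpha')-h(\alpha).$$
Then $C_1=2C$ and $\mu=\alpha^2/(1-\alpha)^2$. Take any relay link with
$$g<C_r<\min\{2g,\ g/(1-\mu)\}.$$

*The upper boundary of $\mathcal C$ over $0\le R_1\le C$ consists of an arc and the segment $\mathcal F$, both of positive length. The memory is $\Theta(\delta^{-2}\log(1/\delta))$ at every point of $\mathcal F$, and $\Theta(\log(1/\delta))$ at every other point of this boundary.*

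*Proof.* Always $a(p)\le C$. Uniform inputs give $(C,C)\in\mathcal C(g)$ with constant $U$, and $(0,2C)\in\mathcal C(2g)$ with $U=X_1$. Since $C_r>g$, the set $\mathcal F$ is a segment of positive length ending at $(C,C)$.

Suppose $p$ places a point of $\mathcal F$ in $\mathcal C(e)$. Then $a+b=2C$, so the inputs are uniform and $b=R_2$. Hence
$$e\ge b-c=I(U,X_2;Y|Z)\ge I(X_2;Y|Z)=g.$$
By (2), $e_0<g$. So Theorem 4 applies to all of $\mathcal F$.

The largest primary rate is $2C-2g+C_r<2C$. Attaining it forces $I(X_1;Z|U,X_2)=0$, so that $X_1$ is a function of $(U,X_2)$ and $R_1=0$. The concave upper boundary thus starts below the line $R_1+R_2=2C$ and is strictly decreasing.

Let $R$ be a point of this boundary outside $\mathcal F$, achieved by $p$. Since $R_1<C$, it has a supporting line of finite slope. Add an independent uniform pair of bits to $(X_1,X_2)$ and include that pair in $U$. This preserves $a$, does not decrease $b$ or $c$, and makes $a+b=2C$. Strict decrease of the boundary forces $a=R_1$. Hence $b=2C-R_1>R_2$, and Theorem 3 applies. ∎

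**Example 2 (two hops).** Let $X_1$ and $Z$ be constant. Let the first hop be a binary symmetric channel with crossover probability in $(0,\frac12)$ and capacity $C$. At $R=(0,\min\{C,C_r\})$,
$$B_R(\delta)=\begin{cases}\Theta(\log(1/\delta)),&0<C_r<C,\\ \Theta(\delta^{-2}\log(1/\delta)),&C\le C_r<\log2.\end{cases}$$

*Proof.* In the first case $s(0)=C-C_r>0$, and Theorem 3 applies. In the second, by Theorem 4, it suffices to show that $e_0<C$. Clearly $e_0\le C$. Equality would require $X$ to be uniform given $T$, and $I(X;Y|V,T)=0$. The backward channel is then binary symmetric with distinct rows, so $Y$ must be a function of $(V,T)$. This gives $I(Y;V|T)=\log2>C_r$, which is not allowed. ∎

**Remark 2.** Exchanging two noisy binary symmetric hops of different positive capacities leaves the capacity unchanged, but it changes the required memory exponentially. The threshold $\log2$ in Example 2 is sharp, because over a noiseless binary link one bit of memory achieves capacity. In particular, the hypothesis $R\notin\mathcal C(e_0)$ cannot be dropped from Theorems 1 and 4.

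## V. Conclusions

For the degraded CIC-PC with an orthogonal relay link and a strictly positive first hop, we found the order of the relay memory at two kinds of boundary points. It is $\log(1/\delta)$ at more capable points. It is $\delta^{-2}\log(1/\delta)$ at points of sum rate $C_1$ outside the compress-and-forward bound. More generally, Theorems 1 and 2 match outside that bound whenever the margin is at most a positive power of $\delta$. We have not determined the memory at zero-margin points inside $\mathcal C(e_0)$, or for degraded channels not covered by Definition 1.

## Appendix

We prove the lower bound in Theorem 3. Consider codes with memory $B$ that achieve $(R_1-\delta,R_2-\delta)$, and take $p$ from Lemma 3.

We first show that the relay link is almost fully used for $W_2$. Mix $p$ in equal parts with a distribution attaining $s(0)$. This shows that $\mathcal C$ contains
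$$\Big(R_1-\delta,\ R_2+\min\big\{\tfrac12s(0)-\delta,\ \tfrac12(c(p)+C_r-R_2)\big\}\Big).$$
Since $R$ maximizes $\lambda R_1+R_2$, the minimum is at most $\lambda\delta$. For small $\delta$ its first entry exceeds $\lambda\delta$, so $c(p)\le R_2-C_r+2\lambda\delta$.

Put $\epsilon=(2\lambda+2)\delta$. By (10) and (11), $I(W_2;S^n|Z^n)\ge n(C_r-\epsilon)$. On the other hand,
$$I(W_2;S^n|Z^n)+I(Y^n;S^n|Z^n,W_2)=I(Y^n;S^n|Z^n)\le nC_r.$$
Therefore
$$I(Y^n;S^n|Z^n)\ge n(C_r-\epsilon),\qquad I(Y^n;S^n|Z^n,W_2)\le n\epsilon.\tag{19}$$

Use windows of length $m=\lfloor2B/C_r\rfloor+1$, padding the code as before. Let $F_j=(Z^n,S_{[<j]},M_{(j-1)m})$. Whether $G$ is a constant or $G=W_2$, we have
$$I(Y^n;S_{[j]}|Z^n,S_{[<j]},G)=I(M_{(j-1)m};S_{[j]}|Z^n,S_{[<j]},G)+I(Y_{[j]};S_{[j]}|F_j,G),$$
because the relay inputs in window $j$ are determined by $M_{(j-1)m}$ and $Y_{[j]}$. The first term on the right lies between $0$ and $B\le mC_r/2$. Summing over $j$ and using (19) gives
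$$\sum_jI(Y_{[j]};S_{[j]}|F_j)\ge n(\tfrac12C_r-\epsilon),\qquad\sum_jI(Y_{[j]};S_{[j]}|F_j,W_2)\le n\epsilon.\tag{20}$$

Given $F_j$, with or without $W_2$, the channel from $Y_{[j]}$ to $S_{[j]}$ is the same. In both cases the law of $Y_{[j]}$ is a mixture, over $x^m$, of the products $\prod_ip(y_i|x_i,z_i)$. Since $p(y|x,z)\ge\mu^2p(y|x',z)$, any such mixture dominates $\mu^{2m}$ times any other. Mutual information is concave and nonnegative in the input law, so
$$I(Y_{[j]};S_{[j]}|F_j,W_2)\ge\mu^{2m}I(Y_{[j]};S_{[j]}|F_j).$$
With (20), this gives $\epsilon\ge\mu^{2m}C_r/4$ once $\epsilon\le C_r/4$. Here $\mu<1$, because $s(0)>0$ implies that the first hop has positive capacity. Hence $m\ge\kappa\log(1/\delta)$, and so $B\ge\kappa\log(1/\delta)$ for small $\delta$. ∎
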